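\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Kset}{\mathcal K}
\newcommand{\Fs}{\mathcal F}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Net}{\mathcal N}
\newcommand{\Det}{\mathsf D}
\newcommand{\MM}{\mathfrak M}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ICV}{\mathrm{ICV}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\AUDIT}{\textnormal{\textsc{Audit}}}
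\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\title{Constrained Online Learning Is Equivalent to\\ Detecting a Violation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much constraint violation is unavoidable in online convex optimization when
the constraints are adversarial and their values are read through noise. We answer this,
in fixed dimension and up to logarithmic factors, for every family of additive noise laws
and every subadditive measure of violation dominated by the hard violation. The answer is
the \emph{detection cost} $\Det$: the violation that can accumulate before a passive
observer of the readings is able to raise a reliable alarm. Every learner with regret $R$
has violation at least $\Det-4R-1$. Conversely, given exact constraint gradients in
dimension $d$, our algorithm \AUDIT\ has $O(\sqrt T)$ regret and violation
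$O(d^2\log^2T\,(\Det+1))$. It accepts an arbitrary sequential test of feasibility and plays
so that the test collects little evidence against it. Hard violation, which is known to be
linear when only the noise variance is known, turns out to be sublinear for every known
noise law. It is $\widetilde\Theta(T^{2/3})$ for Laplace noise and polylogarithmic for
uniform noise. For an unknown law it is $\widetilde O(\sqrt T)$ if readings may be repeated,
even with only one reading per round on average. In the finite-variance model, with noisy
gradients and in any dimension, we find the minimax value of every positively homogeneous
measure $V$ up to absolute constants. It is $\sqrt T+\E V(S)+\varrho\sqrt{\log T}$, where
$S$ is a vector of random signs and $\varrho$ is the Euclidean Lipschitz constant of $V$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In constrained online convex optimization (COCO), a learner commits to a point $x_t$ of a
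convex set, and an adversary then fixes a convex loss $\ell_t$ and a convex constraint
$\gamma_t$. The learner wants small regret against any action that is feasible in all $T$
rounds. It also wants the values $v_t=\gamma_t(x_t)$ to be nonpositive, or nearly so. If
these values are seen exactly, regret $O(\sqrt T)$ is compatible with \emph{hard violation}
$\ICV(v)=\sum_t[v_t]_+$ of order $\sqrt T\log T$ \citep{sinha2024}.

\citet{aggarwal2026} showed that noise in the values changes the picture. The \emph{budget
violation}, the largest sum of the $v_t$ over a window of consecutive rounds, can still be
held to order $\sqrt{T\log T}$. This order is optimal even for the \emph{terminal violation}
$[\sum_tv_t]_+$. By contrast, the larger of regret and hard violation is linear when only
the variance of the noise is known, and it is $T^{1-o(1)}$ for known Gaussian noise.

These results treat three ways of scoring the values and two kinds of noise, by several
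separate arguments. Behind them is a general question. Given a description of the noise
and a way of scoring the values, what is the least violation compatible with low regret?
We show that this question has the same answer as a problem in which nothing is optimized.

\paragraph{The detection problem.}
Consider an observer who sees noisy readings of a sequence of numbers and has no control
over them. The observer may ring an alarm once. If all the numbers are nonpositive, the
alarm must stay silent with probability at least $3/4$. The \emph{detection cost} is the
expected violation that accumulates until the alarm rings, for the best such alarm against
the worst sequence. A learner appears to have a much harder task. An alarm does not say
which rounds were infeasible, the rounds were played at different points against different
constraints, and retreating to a cautious action costs regret. We prove that in fixed
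dimension all of this costs only a polylogarithmic factor.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt,topsep=2pt]
\item \textbf{Learning is equivalent to detection.}
For every noise model and every violation measure, the minimax value of the larger of regret
and violation equals $\sqrt T$ plus the detection cost, up to a factor $O(d^2\log^2T)$
(Proposition~\ref{prop:alarm} and Theorem~\ref{thm:equiv}). The noise need not be centered
or have any moment, and the measure need not be convex.
\item \textbf{An algorithm that passes any test of feasibility.}
\AUDIT\ never looks at a constraint value. It receives gradients and the evidence
produced by an arbitrary sequential test of the hypothesis that its actions are feasible.
It keeps the truncated log-evidence at $O(d^2\log^2T)$, with expected regret at most
$3\sqrt T+7$ (Theorem~\ref{thm:audit}).
\item \textbf{Hard violation can be controlled under noise.}
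It is $o(T)$ for every known noise law, $\widetilde\Theta(T^{2/3})$ for Laplace noise, and
polylogarithmic for uniform noise. The linear lower bound for an unknown law depends on
taking one reading in each round: with the same expected number of readings, spread
unevenly, hard violation is $\widetilde O(\sqrt T)$ (Corollary~\ref{cor:hard}).
\item \textbf{A sharp formula for finite-variance noise.}
In the model of \citet{aggarwal2026}, we determine the minimax value of every positively
homogeneous measure up to absolute constants, in all dimensions
(Proposition~\ref{prop:rad} and Theorem~\ref{thm:rad}). The three minimax rates of that
paper, logarithms included, are three evaluations of the formula.
\end{enumerate}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Value noise} & \textbf{Measure} & \textbf{Violation achieved} & \textbf{Lower bound}\\
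\midrule
any family of laws & any & $\widetilde O(\Det+1)$ & $\sqrt T+\Det$\\
any known law & hard & $o(T)$ & depends on the law\\
Laplace & hard & $\widetilde O(T^{2/3})$ & $T^{2/3}$\\
uniform & hard & $O(\log^2T)$ & $\sqrt T$\\
variance $\le1$, repeated readings & hard & $\widetilde O(\sqrt T)$ & $\sqrt T$\\
\midrule
variance $\le1$ & homogeneous & $O(1+\Rad+\varrho\sqrt{\log T})$ & $\sqrt T+\Rad+\varrho\sqrt{\log T}$\\
variance $\le1$ & $k$ windows & $O(\sqrt{T(k+\log T)})$ & $\sqrt{T(k+\log T)}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Summary of results.} Each upper bound comes with $O(\sqrt T)$ expected
regret. The last column gives the order of a lower bound on the larger of regret and
violation. The first five rows assume exact constraint gradients and fixed dimension. The
last two allow noisy gradients and do not depend on the dimension.}
\label{tab:results}
\end{table}

\paragraph{Technical approach.}
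Suppose that a candidate comparator $u$ lies uphill from $x_t$, meaning that
$\ip{\nabla\gamma_t(x_t)}{u-x_t}\ge0$. If $u$ is feasible then so is $x_t$, so any evidence
against $x_t$ is also valid evidence against $u$. \AUDIT\ keeps a distribution over
candidates and charges each round's evidence to the uphill ones. Low regret calls for
playing the mean of this distribution, while progress calls for much of its mass to be
uphill. These demands conflict. Evidence can be negative, so the distribution loses any
convex structure, and a halfspace through its mean may carry almost no mass.

We resolve the conflict with a potential that measures the spread of the distribution in a
volume-preserving coordinate system. Its sensitivity to the weights is a second
distribution, and that one gives mass $\Omega(1/d)$ to every slightly enlarged halfspace
through the mean of the first. The potential is also concave in the weights, so
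fluctuations of the evidence cannot raise it (Section~\ref{sec:outline}).

\paragraph{Related work.}
With exact values, \citet{sarkar2026} obtain $O(\sqrt T)$ regret and hard violation in
fixed dimension, and \citet{balasundaram2026} lower the violation to $O(T^{1/3})$ in the
plane. \citet{sinha2025} trade regret for violation by running an experts algorithm on a
net; we also use a net. Our lower bounds generalize the one-dimensional instances of
\citet{aggarwal2026}. The gradient step in Theorem~\ref{thm:rad} comes from that paper,
and its adaptive slack comes from \citet{yu2026}.

Our detection problem is a variant of quickest change detection \citep{page1954,lorden1971},
with delay measured in accumulated violation. We express evidence through e-values
\citep{ramdas2023}. The idea of playing so that a given test cannot reject is familiar from
forecasting \citep{sandroni2003,vovk2005}, where there is no loss to compete on. Discounting
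one side of a query after a noisy answer goes back to probabilistic bisection
\citep{horstein1963}. The coordinate system in our potential is the $L_1$ position of
\citet{lewis1978}.

\section{Setting}
\label{sec:setting}

Let $T\ge2$, and let $\Kset\subseteq\R^d$ be a compact convex set of diameter at most $1$
that contains the origin. The letters $c,C$ denote positive absolute constants, and
$c_j,C_j$ may depend on a parameter $j$. After the learner plays $x_t\in\Kset$, the
adversary picks $\ell_t$ and $\gamma_t$, both convex and $1$-Lipschitz on a neighborhood of
$\Kset$, together with subgradients $p_t\in\partial\ell_t(x_t)$ and
$q_t\in\partial\gamma_t(x_t)$. It may use $x_t$ and the whole past. The $\sigma$-field
$\Fs_t$ contains the past, $x_t$, and these choices. The feedback of round $t$, and any coins
that the learner tosses to process it, are $\Fs_{t+1}$-measurable.

A \emph{comparator} is a random $U\in\Kset$ with $\gamma_t(U)\le0$ for all $t$, almost
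surely. It may be chosen after the game. We assume that one exists, which gives
$v_t=\gamma_t(x_t)\le1$. Write $v=(v_1,\dots,v_T)$ and
$\Reg_T(U)=\sum_t(\ell_t(x_t)-\ell_t(U))$.

\paragraph{Noise models.}
A \emph{noise model} is any nonempty set $\Ecal$ of probability laws on $\R$, known to the
learner. The feedback consists of $q_t$, a vector $\tilde p_t$, and a reading $\tilde v_t$, where
\begin{equation}
\label{eq:feedback}
\E[\tilde p_t\mid\Fs_t]=p_t,\qquad \E[\|\tilde p_t\|^2\mid\Fs_t]\le1,\qquad
\tilde v_t=v_t+\varepsilon_t,\qquad \mathrm{Law}(\varepsilon_t\mid\Fs_t)\in\Ecal .
\end{equation}
A known law corresponds to a singleton, and exact values to $\Ecal=\{\delta_0\}$.

\paragraph{Violation measures.}
A \emph{violation measure} is a function $V:\R^T\to[0,\infty)$ such that
\begin{equation}
\label{eq:measure}
V(v+v')\le V(v)+V(v')\qquad\text{and}\qquad V(v)\le\ICV(v).
\end{equation}
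These conditions make $V$ nondecreasing and continuous. They hold for terminal, budget, and
hard violation, for every $\ell_p$ norm of the positive part, and for nonconvex scores such
as $\sum_t\min\{[v_t]_+,\frac12\}$. The quantity we study is
\[
\MM_T(V,\Ecal)=\sup_{\Kset\subseteq\R^d}\ \inf_{\text{learners}}\
\sup_{\text{adversaries},\,U}\ \max\{\E\Reg_T(U),\ \E V(v)\}.
\]
Losses $\pm x$ on $[0,1]$ with independent random signs, and $\gamma_t\equiv0$, give the usual
bound $\MM_T\ge c\sqrt T$.

\paragraph{The detection cost.}
A \emph{stream} starting at round $s$ is a sequence $(\zeta_t,\varepsilon_t)_{s\le t\le T}$
on some filtered probability space. The number $\zeta_t\le1$ is $\Fs_t$-measurable, the
noise $\varepsilon_t$ is $\Fs_{t+1}$-measurable, and
$\mathrm{Law}(\varepsilon_t\mid\Fs_t)\in\Ecal$. The stream is \emph{feasible} if all
$\zeta_t\le0$. An \emph{alarm} starting at $s$ is a Borel stopping rule
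$\tau\in\{s,\dots,T,\infty\}$ applied to the readings $\zeta_t+\varepsilon_t$. It is
\emph{valid} if $\Prob(\tau\le T)\le\frac14$ for every feasible stream. Let
$\zeta\Ind_{[s,\tau]}\in\R^T$ agree with $\zeta$ on the rounds $s\le t\le\tau$ and vanish
elsewhere. The detection cost is
\begin{equation}
\label{eq:D}
\Det=\Det_T(V,\Ecal)=\max_{1\le s\le T}\ \inf_{\text{valid }\tau}\ \sup_{\text{streams}}\
\E V(\zeta\Ind_{[s,\tau]}).
\end{equation}
No actions, losses, or dimension appear in this definition.

\paragraph{The finite-variance model.}
Proposition~\ref{prop:rad} and Theorem~\ref{thm:rad} use the feedback of
\citet{aggarwal2026}, with all scale parameters equal to $1$. Given $\Fs_t$, the error
$\varepsilon_t$ has mean zero and variance at most $1$. In place of $q_t$ the learner
sees a conditionally unbiased $\tilde q_t$ with $\E[\|\tilde q_t\|^2\mid\Fs_t]\le1$. The errors
within a round may be dependent. As in the minimax statements of that paper,
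$|\gamma_t|\le1$ on $\Kset$. We write $\MM^{\mathrm{var}}_T(V)$ for the minimax value in this model.

\section{Statistical limits from detection}
\label{sec:lower}

The instances in this section are affine, live on $\Kset=[0,1]$, and reveal both gradients
exactly. They embed in every dimension.

\subsection{Every learner contains an alarm}

\begin{proposition}[From learning to detection]
\label{prop:alarm}
Fix $\Ecal$ and $V$. If a learner on $[0,1]$ guarantees $\E\Reg_T(U)\le R$ and
$\E V(v)\le\mathcal B$ on all instances, then $\mathcal B\ge\Det_T(V,\Ecal)-4R-1$.
\end{proposition}

To monitor a stream, we present it to the learner as the constraints
$\gamma_t(x)=\zeta_t+x-1$ with the loss $-x$. On a feasible stream the learner must stay near
$1$, so its retreat can serve as the alarm. Until it retreats, it suffers nearly all the
violation in the stream. Appendix~\ref{app:lower} contains the proofs for this section.

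\subsection{Two explicit bounds}

The Laplace law below has density $\frac12e^{-|y|}$.

\begin{proposition}[Hard violation with Laplace noise]
\label{prop:laplace}
Let $P$ be the law of a sum of $j\ge1$ independent Laplace variables. For all $T\ge C_j$,
\[
\Det_T(\ICV,\{P\})\ge c_j\,T^{1-1/(4j-1)}.
\]
\end{proposition}

A violation measure is \emph{homogeneous} if $V(\lambda v)=\lambda V(v)$ for $\lambda\ge0$.
By \eqref{eq:measure}, these are exactly the functions $V(v)=\max_{h\in\mathcal H}\ip hv$
with $\mathcal H\subseteq[0,1]^T$ compact and $0\in\mathcal H$. For a vector $S$ of
independent uniform signs, set
\[
\Rad(V)=\E V(S),\qquad \varrho(V)=\max_{h\in\mathcal H}\|h\|_2 .
\]

\begin{proposition}[Homogeneous measures with finite variance]
\label{prop:rad}
Every homogeneous measure satisfies
$\MM_T^{\mathrm{var}}(V)\ge c\,\big(\sqrt T+\Rad(V)+\varrho(V)\sqrt{\log T}\big)$.
\end{proposition}

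\section{Achievable guarantees by passing a test}
\label{sec:upper}

In Sections~\ref{sec:alg}--\ref{sec:hard} we assume $d\le T$. For larger $d$ the violation
bounds there are trivial.

\subsection{Sharing evidence among candidate comparators}
\label{sec:alg}

\AUDIT\ learns about constraint values only through a number $E_t\ge0$ that it receives at
the end of round $t$. We call the $E_t$ \emph{e-values} if they are $\Fs_{t+1}$-measurable and
\begin{equation}
\label{eq:evalue}
\E[E_t\mid\Fs_t]\le1\quad\text{on the event }\{v_t\le1/T\}.
\end{equation}
Thus $E_t$ is the return on a bet that the action was infeasible, and a large product of
returns is evidence of violation. The bets may be computed from any kind of observation.

Fix the parameters
\[
\delta=\frac1{4T},\qquad \Gamma=\log\big(4T^2(12T)^d\big),\qquad \alpha=\frac1\Gamma,\qquad
\beta=\frac1{224(d+1)},
\]
and a $\delta$-net $\Net\subseteq\Kset$ with $|\Net|\le(12T)^d$. Let $\mathbb B$ be the convex
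set of positive definite $(d+1)\times(d+1)$ matrices with determinant at least $1$. For
$B\in\mathbb B$ and $\bar u=(1,u)\in\R^{d+1}$, define
\[
g_B(u)=\big(\|B\bar u\|^2+\delta^2\|B\|_F^2\big)^{1/2}.
\]
The algorithm keeps a set $\mathcal S_t\subseteq\Net$ of live candidates, a score $L_t(u)\ge0$ that
records the evidence against each of them, and a scalar $W_t$ that records the evidence
against the learner. Put $m_t(u)=W_te^{-L_t(u)}$. For a distribution $\pi$ on $\mathcal S_t$
with mean $x(\pi)$, let
\begin{equation}
\label{eq:F}
F_t(\pi,B)=\sum_{s\le t}\ip{\tilde p_s}{x_s-x(\pi)}-\frac{\sqrt T}2\|x(\pi)\|^2
+\sum_{u\in\mathcal S_t}\pi(u)^{1-\alpha}\,m_t(u)^\alpha\,g_B(u).
\end{equation}
This function is concave in $\pi$ and convex in $B$. Since $g_I\le2$ and
$g_B\ge\delta\|B\|_F\ge\delta$, minimization over $B$ can be confined to the compact set where
$\|B\|_F\le2/\delta$. Hence $F_t$ has a saddle point. Ties are broken measurably.

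\begin{algorithm}[h]
\small
\DontPrintSemicolon
$\mathcal S_0\leftarrow\Net$; $L_0\leftarrow0$; $W_0\leftarrow1$\;
\For{$t=1,\dots,T$}{
 $(\pi_t,B_t)\leftarrow$ a saddle point of $\max_\pi\min_{B}F_{t-1}(\pi,B)$\;
 play $x_t=x(\pi_t)$; observe $(\tilde p_t,q_t,E_t)$\;
 $\nu_t\leftarrow$ the distribution on $\mathcal S_{t-1}$ proportional to
 $\pi_t^{1-\alpha}m_{t-1}^\alpha g_{B_t}$\;
 $\mathcal C_t\leftarrow\{u\in\mathcal S_{t-1}:\ip{q_t}{u-x_t}\ge-2\delta\}$;\quad
 $\lambda_t\leftarrow\beta/\nu_t(\mathcal C_t)$\;
 $E_t(u)\leftarrow1+\lambda_t(E_t-1)\Ind\{u\in\mathcal C_t\}$ and
 $L_t(u)\leftarrow[L_{t-1}(u)+\log E_t(u)]_+$ for $u\in\mathcal S_{t-1}$\;
 $W_t\leftarrow W_{t-1}\big(\sum_u\nu_t(u)/E_t(u)\big)^{-1}$\;
 $\mathcal S_t\leftarrow\{u\in\mathcal S_{t-1}:L_t(u)\le\Gamma\}$; if this set is empty, play $0$ from now on\;
}
\caption{\AUDIT: online learning against a sequential test}
\label{alg:audit}
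\end{algorithm}

\subsection{Square-root regret at the detection cost}

Let $K=\beta^{-1}\Gamma\log(100T^3)$, so that $K=O(d^2\log^2T)$.

\begin{theorem}[\AUDIT: regret and evidence]
\label{thm:audit}
For every sequence of e-values and every comparator $U$, Algorithm~\ref{alg:audit} has
$\E\Reg_T(U)\le3\sqrt T+7$. Moreover, with probability at least $1-1/T$,
\begin{equation}
\label{eq:evidence}
\sum_{t=1}^n\log\min\{E_t,9\}\le K\qquad\text{for all }n\le T.
\end{equation}
\end{theorem}

We sketch the argument in Section~\ref{sec:outline} and give the details in
Appendix~\ref{app:audit}. Some truncation in \eqref{eq:evidence} is needed, because with
exact values a single infeasible round permits an arbitrarily large $E_t$.

\begin{theorem}[Equivalence of learning and detection]
\label{thm:equiv}
For every noise model $\Ecal$ and every violation measure $V$, there is a learner with
\[
\E\Reg_T(U)\le3\sqrt T+7\qquad\text{and}\qquad \E V(v)\le(K+1)\big(\Det_T(V,\Ecal)+1\big)+3 .
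\]
Consequently,
\begin{equation}
\label{eq:equiv}
c\,\big(\sqrt T+\Det_T(V,\Ecal)\big)\le\MM_T(V,\Ecal)
\le C\,d^2\log^2T\,\big(\sqrt T+\Det_T(V,\Ecal)\big).
\end{equation}
\end{theorem}

The learner runs a nearly optimal alarm on its own readings and restarts it after each
ring. Backward induction converts the alarm into bets that triple their stake whenever it
rings. By Theorem~\ref{thm:audit}, with high probability it rings at most $K$ times, and
subadditivity adds up the costs. See Appendix~\ref{app:equiv}.

The two sides of \eqref{eq:equiv} cannot be brought within a constant factor in general.
For budget violation and standard Gaussian noise, ring when the readings in some window
sum to more than $4\sqrt T$. Kolmogorov's and Doob's inequalities show that this alarm is
valid and has cost $O(\sqrt T)$, whereas $\MM_T\ge c\sqrt{T\log T}$
\citep[Cor.~3.4]{aggarwal2026}.

\subsection{Proof outline of Theorem~\ref{thm:audit}}
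\label{sec:outline}

\paragraph{Enough mass lies uphill.}
Because $x_t$ is the mean of $\pi_t$, the two sides of a hyperplane through $x_t$ have equal
first moments, however unequal their masses. The factor $g_{B_t}$ converts first moments
into mass, and the optimality of $B_t$ makes the conversion equally good in all directions.
The result is $\nu_t(\mathcal C_t)\ge4\beta$ (Lemma~\ref{lem:depth}). It follows that $\log W_t$
gains at least $\beta\log\min\{E_t,9\}$ in round $t$.

\paragraph{Evidence does not raise the potential.}
The update of $W_t$ ensures that $m_t/m_{t-1}$ has average at most $1$ under $\nu_t$. The map
$(\pi,m)\mapsto\pi^{1-\alpha}m^\alpha$ is jointly concave, so this first-order condition
is enough. The saddle value of $F_t$ grows only by the usual term
$\|\tilde p_t\|^2/(2\sqrt T)$ (Lemma~\ref{lem:potential}).

\paragraph{The comparator survives.}
The net point $\widehat U$ nearest to $U$ is charged only in rounds where $x_t$ is nearly
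feasible, so it is unlikely to be removed. Evaluating the potential at $\widehat U$ gives
\begin{equation}
\label{eq:master}
\sum_{t\le n}\ip{\tilde p_t}{x_t-\widehat U}+\frac\delta e\,W_n^\alpha
\le\frac{\sqrt T}2+6+\frac1{2\sqrt T}\sum_{t\le n}\|\tilde p_t\|^2 .
\end{equation}
Dropping the second term bounds the regret. The first term is at least
$-\mathrm{poly}(T)$, so $W_n^\alpha\le\mathrm{poly}(T)$, which is \eqref{eq:evidence}.

\subsection{Consequences for hard violation}
\label{sec:hard}

In the last part of the next result the learner may \emph{repeat readings}. In round $t$ it
chooses a number $N_t\ge0$ and sees $v_t+\varepsilon_{t,1},\dots,v_t+\varepsilon_{t,N_t}$.
Given $\Fs_t$, these errors are centered and uncorrelated, with variance at most $1$.
Nothing else is known about them.

\begin{corollary}[Hard violation with square-root regret]
\label{cor:hard}
In each of the following cases, a learner has expected regret at most $3\sqrt T+7$ and the
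stated bound on $\E\,\ICV(v)$.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item Noise uniform on $[-\frac12,\frac12]$, or no noise: $O(d^2\log^2T)$.
\item A sum of $j$ independent Laplace variables: $C_jT(K/T)^{1/(4j-1)}$.
\item Any known noise law, with the law and $d$ fixed: $o(T)$.
\item Repeated readings, with $\E N_t=1$ in every round: $O(d\sqrt T\log^2T)$.
\end{enumerate}
\end{corollary}

Appendix~\ref{app:hard} gives the proof. Propositions~\ref{prop:alarm}
and~\ref{prop:laplace} show that the exponents $\frac23,\frac67,\frac{10}{11},\dots$ in (b)
are optimal. As in deconvolution \citep{fan1991}, smoother noise is harder, and the nearly
linear Gaussian bound of \citet{aggarwal2026} sits at the end of this scale.

\subsection{Consequences for the choice of measure}

For finite-variance noise, every bet is dominated by a quadratic function of the reading.
Its linear coefficient can serve as the weight on the constraint gradient, and then no net
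is needed.

\begin{theorem}[All homogeneous measures]
\label{thm:rad}
In the finite-variance model, for every homogeneous measure $V$ and every dimension, there
is a learner with $\E\Reg_T(U)\le4\sqrt T+5$ and
$\E V(v)\le C\,(1+\Rad(V)+\varrho(V)\sqrt{\log T})$. Hence, with absolute constants,
\[
\MM_T^{\mathrm{var}}(V)=\Theta\big(\sqrt T+\Rad(V)+\varrho(V)\sqrt{\log T}\big).
\]
\end{theorem}

The proof is given in Appendix~\ref{app:rad}. Since $\varrho(V)\le\sqrt T$, a homogeneous measure can be
made sublinear together with the regret exactly when it is sublinear on random signs.

As an example, let $V_k(v)$ be the largest total of $v$ over at most $k\le T$ disjoint windows.
Then $\varrho(V_k)=\sqrt T$ and $\Rad(V_k)=\Theta(\sqrt{kT})$ (Lemma~\ref{lem:windows}), so
\[
\MM^{\mathrm{var}}_T(V_k)=\Theta\big(\sqrt{T(k+\log T)}\big).
\]
The cases $k=1$ and $k=T$ are budget and hard violation. Controlling $\log T$ windows
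together costs no more, in order, than controlling one.

\section{Conclusion}

With exact constraint gradients in fixed dimension, a low-regret learner can prevent any
violation that an observer of its readings could detect, up to a polylogarithmic factor.
Finding the minimax rate for a new sensor or a new measure is therefore a problem about
scalar sequential tests.

Our results concern information and not computation. \AUDIT\ stores $T^{O(d)}$ scores, and
the learners of Theorems~\ref{thm:equiv} and~\ref{thm:rad} use backward induction. The factor
$d^2\log^2T$ is not shown to be tight, and it prevents \eqref{eq:equiv} from resolving rates
within logarithmic factors of $T$. Noisy constraint gradients are covered only in the
finite-variance model.

\appendix

\section{Proofs of the results in Section~\ref{sec:lower}}
\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:alarm}}

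Fix $s$ and a stream starting at $s$, with readings $Y_t=\zeta_t+\varepsilon_t$. Before
round $s$, let $\ell_t=\gamma_t=0$ and draw the noise independently from a fixed member of
$\Ecal$. From round $s$ on, let $\ell_t(x)=-x$ and $\gamma_t(x)=\zeta_t+x-1$, with noise
$\varepsilon_t$. The action $0$ is always feasible.

The gradients are deterministic, and $\tilde v_t=Y_t-(1-x_t)$. By induction,
$x_t=\chi_t(\omega,Y_s,\dots,Y_{t-1})$ for Borel maps $\chi_t$ that do not depend on the
stream. Here $\omega$ consists of the learner's coins and the noise before round $s$, and it
is independent of the stream. Averaging over $\omega$ alone, define
\[
R_t=\E_\omega\sum_{i=s}^t\big(1-\chi_i(\omega,Y_s,\dots,Y_{i-1})\big),\qquad
\tau=\inf\{t\le T:R_t>4R\}.
\]
Then $\tau$ is an alarm, and $R_t$ has increments in $[0,1]$. On a feasible stream the
action $1$ is a comparator, so $\E R_T\le R$. Markov's inequality shows that $\tau$ is valid.

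For an arbitrary stream, change the instance by setting $\ell_t=\gamma_t=0$ after round
$\tau$. This leaves the play through round $\tau$ as it was, and now
$\zeta\Ind_{[s,\tau]}=v+(1-x)\Ind_{[s,\tau]}$. Since $\tau$ is a function of the stream,
\eqref{eq:measure} gives
\[
\E V(\zeta\Ind_{[s,\tau]})\le\E V(v)+\E R_{\min\{\tau,T\}}\le\mathcal B+4R+1.\tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{prop:laplace}}

Let $k=2j$ and $0<b\le1$, and let $N$ be binomial with parameters $(k,\frac12)$. In stream
$A$, the $\zeta_t$ are independent copies of $(1-N)b$ conditioned on $N$ being odd. In stream $B$
we condition on $N$ being even. Stream $A$ is feasible, while in stream $B$ each $\zeta_t$
equals $b$ with probability $2^{1-k}$.

The density $\varphi$ of $P$ is $e^{-|y|}$ times a polynomial in $|y|$ with positive
coefficients. So its derivatives of order at most $k$ are bounded by $C_j\varphi$ away from $0$,
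and a shift by at most $k$ changes it by a factor of at most $C_j$. The Fourier transform
$(1+\omega^2)^{-j}$ shows that $\varphi\in C^{k-2}$ and $(1-\partial^2)^j\varphi=\delta_0$. Thus,
as a distribution, $\varphi^{(k)}$ is $(-1)^j\delta_0$ plus a function bounded by $C_j\varphi$.

The densities of one reading in the two streams satisfy $\varphi_A\ge c_j\varphi$ and
\[
\varphi_B(y)-\varphi_A(y)=2^{1-k}\sum_{i=0}^k(-1)^i\binom ki\varphi(y-b+ib).
\]
The sum is a $k$th finite difference. It equals $b^k$ times the convolution of $\varphi^{(k)}$
with the density of a shifted sum of $k$ uniform variables of width $b$. That density is
at most $1/b$ and is supported in $[-kb,kb]$. Therefore
\[
|\varphi_B-\varphi_A|\le C_jb^k\varphi+b^{k-1}\Ind_{[-kb,kb]},\qquad
\chi^2(\varphi_B\|\varphi_A)\le C_jb^{2k-1}.
\]
Take $b=c_jT^{-1/(2k-1)}$ so that $T\chi^2\le\frac18$. Relative entropy is at most $\chi^2$,
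so by Pinsker's inequality the two laws of all $T$ readings are within total variation
$\frac14$. A valid alarm starting at round $1$ is then silent under $B$ with probability at
least $\frac12$. For $T\ge C_j$, Chebyshev's inequality gives $\ICV(\zeta)\ge2^{-k}bT$ with
probability at least $\frac34$ under $B$. The cost of the alarm is thus at least
$2^{-k}bT/4$. \qed

\subsection{Proof of Proposition~\ref{prop:rad}}

The term $\sqrt T$ is the unconstrained lower bound. For the other two we adapt
\citet[Props.~3.1 and~3.3]{aggarwal2026}. Let $\ell_t(x)=-x$.

In instance $A$ let $\gamma_t(x)=(x-1)/2$ with noise $S_t/2$. In instance $B$ let
$\gamma_t(x)=(x-1+S_t)/2$ with no noise. The feedback is the same function of the signs and
actions in both, so $(S,x)$ has the same law in both. In $B$ the action $0$ is feasible and
$S=2v+(1-x)$. By \eqref{eq:measure}, $\Rad(V)\le2\E_BV(v)+\E_A\Reg_T(1)$.

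For the last term, write $\varrho=\varrho(V)$. We may assume that $T\ge C$ and
$\varrho^2\ge T/\log T$, since otherwise the term is $O(\sqrt T)$. Choose $h\in\mathcal H$ of
norm $\varrho$, and set $\theta=\sqrt{\log T}/(2\varrho)\le1$. Use standard Gaussian noise, with
$\gamma_t(x)=\theta h_t(x-1)$ in $A$ and $\gamma_t(x)=\theta h_tx$ in $B$. The actions are the same
functions, in both instances, of the learner's coins and the independent Gaussian
variables $\tilde v_t-\theta h_tx_t$. Their likelihood ratio has second moment
$e^{\theta^2\varrho^2}=T^{1/4}$ under $A$.

Let $X=\varrho^{-2}\sum_th_t^2(1-x_t)\in[0,1]$. If $\E_A\Reg_T(1)\le\varrho\sqrt{\log T}$, then
$\E_AX^2\le\E_AX\le T^{-1/2}\log T$. Cauchy--Schwarz then gives
$\E_BX\le T^{-1/8}\sqrt{\log T}\le\frac12$, and
\[
\E_BV(v)\ge\E_B\ip hv=\theta\varrho^2(1-\E_BX)\ge\tfrac14\varrho\sqrt{\log T}.\tag*{\qed}
\]

\section{Proof of Theorem~\ref{thm:audit}}
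\label{app:audit}

The following three lemmas are deterministic. They hold in each round $t$ with
$\mathcal S_{t-1}\ne\emptyset$.

\subsection{Auxiliary lemmas}

\begin{lemma}[Mass on the uphill side]
\label{lem:depth}
$\nu_t(\mathcal C_t)\ge\frac1{56(d+1)}$. In particular, $\lambda_t\le\frac14$ and
$E_t(u)\ge\frac34$.
\end{lemma}

\begin{proof}
Drop the index $t$. If $q=0$ then $\nu(\mathcal C)=1$, so assume $q\ne0$. Let $\theta$ be the unit
vector in the direction of $(-\ip qx,q)$, a vector whose norm lies between $\|q\|$ and
$\sqrt2$. Put
\[
z_u=\ip\theta{\bar u},\qquad s_u=(z_u^2+\delta^2)^{1/2},\qquad
\mu_u=\pi_u^{1-\alpha}e^{-\alpha L_{t-1}(u)} .
\]
Then $|z_u|\le1$, $\delta\le s_u\le2$, and $\sum_u\pi_uz_u=0$. For $u\notin\mathcal C$ we have
$z_u<-\delta$, so $s_u\le\sqrt2\,|z_u|$. Hence
\[
\sum_{u\notin\mathcal C}\pi_us_u\le\sqrt2\sum_u\pi_u[-z_u]_+=\sqrt2\sum_u\pi_u[z_u]_+
\le\sqrt2\sum_{u\in\mathcal C}\pi_us_u .
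\]

Next we replace $\pi$ by $\mu$. Live scores lie in $[0,\Gamma]$ and $\alpha\Gamma=1$, so
$\mu_u\ge\pi_u/e$. Treating the cases $\pi_u\ge e^{-\Gamma}$ and $\pi_u<e^{-\Gamma}$ separately gives
$\mu_u\le e(\pi_u+e^{-\Gamma})$. Since $|\Net|e^{-\Gamma}\le\delta\le\sum_u\pi_us_u$,
\begin{equation}
\label{eq:balance}
\sum_u\mu_us_u\le3e\sum_u\pi_us_u\le3e^2(1+\sqrt2)\sum_{u\in\mathcal C}\mu_us_u
\le56\sum_{u\in\mathcal C}\mu_us_u .
\end{equation}

Finally we use the optimality of $B$. Let $M_u=\bar u\bar u^\top+\delta^2I$, $A=B^2$,
$g_u=g_B(u)=\tr(AM_u)^{1/2}$, and $\Phi=\sum_u\mu_ug_u$, so that $\nu_u=\mu_ug_u/\Phi$. By
homogeneity $\det A=1$, and $A$ minimizes $\sum_u\mu_u\tr(AM_u)^{1/2}$ among positive definite
matrices of determinant $1$. The Lagrange condition says that $\sum_u\mu_uM_u/g_u$ is a
multiple of $A^{-1}$. Multiplying by $A$ and taking traces identifies the multiple:
\begin{equation}
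\label{eq:lewis}
\sum_u\frac{\mu_u}{g_u}M_u=\frac\Phi{d+1}A^{-1}.
\end{equation}
Let $\omega=(\theta^\top A^{-1}\theta)^{1/2}$. Cauchy--Schwarz gives $\theta\theta^\top\preceq\omega^2A$,
so $s_u^2=\theta^\top M_u\theta\le\omega^2g_u^2$. Evaluating \eqref{eq:lewis} at $\theta$ and using
\eqref{eq:balance},
\[
\frac{\Phi\omega^2}{d+1}=\sum_u\frac{\mu_us_u^2}{g_u}\le\omega\sum_u\mu_us_u
\le56\,\omega\sum_{u\in\mathcal C}\mu_us_u\le56\,\omega^2\Phi\,\nu(\mathcal C).\qedhere
\]
\end{proof}

\begin{lemma}[Growth of the total evidence]
\label{lem:growth}
$\log(W_t/W_{t-1})\ge\beta\log\min\{E_t,9\}$.
\end{lemma}

\begin{proof}
Let $y=E_t-1\ge-1$. Since $\lambda_t\nu_t(\mathcal C_t)=\beta$,
\[
\log\frac{W_t}{W_{t-1}}=-\log\Big(1-\frac{\beta y}{1+\lambda_ty}\Big)
\ge\frac{\beta y}{1+\lambda_ty}\ge\frac{\beta y}{1+y/4}.
\]
The last step holds because $y/(1+\lambda y)$ is nonincreasing in $\lambda$ and
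$\lambda_t\le\frac14$. The function $y/(1+y/4)-\log(1+y)$ vanishes at $0$, and its derivative has
the sign of $y(8-y)$. It is therefore nonnegative on $(-1,8]$. For $y>8$, use that
$y/(1+y/4)$ is increasing. For $y=-1$ the claim is trivial.
\end{proof}

\begin{lemma}[Change in the potential]
\label{lem:potential}
Let $J_t=\max_\pi\min_BF_t(\pi,B)$. Then $J_0\le6$, and if $\mathcal S_t\ne\emptyset$, then
$J_t\le J_{t-1}+\|\tilde p_t\|^2/(2\sqrt T)$.
\end{lemma}

\begin{proof}
Taking $B=I$ gives $J_0\le2\max_\pi\sum_u\pi(u)^{1-\alpha}=2|\Net|^\alpha\le2e<6$.

For $u\in\mathcal S_{t-1}$, let $a_u=\pi_t(u)^{1-\alpha}m_{t-1}(u)^\alpha g_{B_t}(u)$. The distribution
$\pi_t$ maximizes $F_{t-1}(\cdot,B_t)$. It has full support, because $y^{1-\alpha}$ has infinite
slope at $0$. Let $\pi$ be any distribution on $\mathcal S_t$, extended by zero to
$\mathcal S_{t-1}$, and let $x=x(\pi)$. First-order optimality of $\pi_t$ gives
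\begin{equation}
\label{eq:foc}
(1-\alpha)\sum_ua_u\Big(\frac{\pi(u)}{\pi_t(u)}-1\Big)
\le\Big\langle\sum_{s<t}\tilde p_s+\sqrt T\,x_t,\ x-x_t\Big\rangle .
\end{equation}
The updates give $m_t(u)/m_{t-1}(u)\le W_t/(W_{t-1}E_t(u))$. By the definition of $W_t$, and
because $a$ is proportional to $\nu_t$, we get $\sum_ua_um_t(u)/m_{t-1}(u)\le\sum_ua_u$. The
weighted AM--GM inequality now yields
\begin{align*}
\sum_u\pi(u)^{1-\alpha}m_t(u)^\alpha g_{B_t}(u)
&\le\sum_ua_u\Big((1-\alpha)\frac{\pi(u)}{\pi_t(u)}+\alpha\frac{m_t(u)}{m_{t-1}(u)}\Big)\\
&\le\sum_ua_u+(1-\alpha)\sum_ua_u\Big(\frac{\pi(u)}{\pi_t(u)}-1\Big).
\end{align*}
Insert this and \eqref{eq:foc} in \eqref{eq:F}, and subtract $J_{t-1}=F_{t-1}(\pi_t,B_t)$:
\[
F_t(\pi,B_t)-J_{t-1}\le\ip{\tilde p_t}{x_t-x}-\frac{\sqrt T}2\|x-x_t\|^2
\le\frac{\|\tilde p_t\|^2}{2\sqrt T}.
\]
The claim follows because $J_t\le\max_\pi F_t(\pi,B_t)$.
\end{proof}

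\subsection{Proof of the master inequality and the two bounds}

\paragraph{Survival of the comparator.}
For a fixed $u\in\Net$, let $E'_t(u)=E_t(u)$ if $u\in\mathcal C_t$ and $\gamma_t(u)\le\delta$, and let
$E'_t(u)=1$ otherwise. This case distinction and $\lambda_t$ are $\Fs_t$-measurable. In the first case
convexity gives
\[
v_t\le\gamma_t(u)-\ip{q_t}{u-x_t}\le3\delta\le1/T .
\]
By \eqref{eq:evalue}, $\E[E'_t(u)\mid\Fs_t]\le1$ in both cases. So for each $s$, the
products $\prod_{t=s}^nE'_t(u)$ form a nonnegative supermartingale in $n$. By Ville's
inequality they ever exceed $e^\Gamma$ with probability at most $e^{-\Gamma}$. Let $\Omega$ be the
event that this happens for no $s$ and no $u$. Then
$\Prob(\Omega^c)\le T|\Net|e^{-\Gamma}\le1/(4T)$.

Let $\widehat U$ be a net point nearest to $U$. Then $\gamma_t(\widehat U)\le\delta$ for all $t$, so
$E'_t(\widehat U)=E_t(\widehat U)$ while $\widehat U$ is live. The score $L_n(\widehat U)$ is either $0$ or the
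logarithm of one of the products above. Hence on $\Omega$ the point $\widehat U$ is never removed. This
argument allows $U$ to depend on the entire run.

On $\Omega$, take $\pi$ to be the point mass at $\widehat U$ in the definition of $J_n$. Since
$g_B\ge\delta$ and $m_n(\widehat U)^\alpha\ge W_n^\alpha/e$, Lemma~\ref{lem:potential} gives
\eqref{eq:master} for every $n\le T$.

\paragraph{Regret.}
Let $\xi_t=p_t-\tilde p_t$. On $\Omega$, convexity and \eqref{eq:master} give
\[
\Reg_T(U)\le\delta T+\frac{\sqrt T}2+6+\frac1{2\sqrt T}\sum_t\|\tilde p_t\|^2
+\Big|\sum_t\ip{\xi_t}{x_t}\Big|+\Big\|\sum_t\xi_t\Big\| .
\]
The right side is nonnegative. By orthogonality of martingale differences, each of its last
two terms has expectation at most $\sqrt T$. Off $\Omega$ the regret is at most $T$. Thus
$\E\Reg_T(U)\le3\sqrt T+7$.

\paragraph{Evidence.}
By Markov's inequality, $\sum_t\|\tilde p_t\|^2\le2T^2$ except with probability $1/(2T)$. When this
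holds, the first term of \eqref{eq:master} is at least $-\sqrt2\,T^{3/2}$. If $\Omega$ holds as well, then
\[
W_n^\alpha\le4eT\big(\sqrt2\,T^{3/2}+\tfrac12\sqrt T+6+T^{3/2}\big)\le100T^3
\qquad\text{for all }n\le T.
\]
Lemma~\ref{lem:growth} turns this into \eqref{eq:evidence}. \qed

\section{Proofs of Theorem~\ref{thm:equiv} and Corollary~\ref{cor:hard}}

\subsection{Proof of Theorem~\ref{thm:equiv}}
\label{app:equiv}

For each $s$, fix a valid alarm $\tau_s$ starting at $s$ whose cost is at most $\Det+1$. In round
$t$ the learner draws a fresh $\iota_t$ uniformly from $[1/T,2/T]$ and forms
$Y_t=\tilde v_t-\iota_t$. This is a reading of $\zeta_t=v_t-\iota_t$. The rounds are divided into
epochs. The first begins at round $1$, and an epoch that begins at $s$ ends when $\tau_s$,
applied to $Y_s,Y_{s+1},\dots$, rings.

\paragraph{From an alarm to e-values.}
Let $\mathcal Q$ be the set of laws of $z+\varepsilon-\iota$, where $z\le1/T$ is a constant,
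$\varepsilon$ has a law in $\Ecal$, and $\iota$ is an independent copy of $\iota_t$. These laws have
Lebesgue densities, so $\mathcal Q$ has a countable subset $\mathcal Q_0$ that is dense in total
variation. For a given $s$, define $f_T(y_s,\dots,y_T)=\Ind\{\tau_s\le T\}$ and, for $t=T,\dots,s$,
\[
f_{t-1}(y_s,\dots,y_{t-1})=\sup_{Q\in\mathcal Q}\int f_t(y_s,\dots,y_{t-1},y)\,Q(dy).
\]
The supremum is the same over $\mathcal Q_0$, so each $f_t$ is a Borel function with values in
$[0,1]$. Choosing in each round the first member of $\mathcal Q_0$ that is within a given
tolerance of the supremum defines a feasible stream, with values $z-\iota\le0$. Validity of $\tau_s$
therefore gives $f_{s-1}\le\frac14$. Also, $f_t=1$ once the alarm has rung.

During the epoch that begins at $s$, the learner gives \AUDIT\ the number
\[
E_t=\frac{f_t(Y_s,\dots,Y_t)+\frac18}{f_{t-1}(Y_s,\dots,Y_{t-1})+\frac18}\le9 .
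\]
\AUDIT\ itself is never restarted. On the event $v_t\le1/T$, the law of $Y_t$ given $\Fs_t$
lies in $\mathcal Q$, so \eqref{eq:evalue} holds. Theorem~\ref{thm:audit} gives the regret bound.
The product of the $E_t$ over a completed epoch is at least $\frac{9/8}{3/8}=3$. By
\eqref{eq:evidence}, with probability at least $1-1/T$ there are at most $K$ completed epochs,
and hence at most $K+1$ epochs in all.

\paragraph{Adding up the epochs.}
Let $X_i$ be the value of $V$ at $\zeta$ restricted to the $i$th epoch, with $X_i=0$ if there is no
such epoch. The event that this epoch begins at $s$ lies in $\Fs_s$. Conditioned on that event,
$(\zeta_t,\varepsilon_t)_{t\ge s}$ is a stream for the filtration $\sigma(\Fs_t,\iota_t)$. Summing
over $s$ gives $\E X_i\le\Det+1$. By \eqref{eq:measure}, $V(v)\le2+\sum_iX_i$, and always
$V(v)\le T$. Therefore
\[
\E V(v)\le2+\sum_{i\le K+1}\E X_i+T\cdot\frac1T\le(K+1)(\Det+1)+3 .
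\]
This gives the upper bound in \eqref{eq:equiv}. The lower bound combines $\MM_T\ge c\sqrt T$ with
$\MM_T\ge(\Det-1)/5$, which follows from Proposition~\ref{prop:alarm}. \qed

\subsection{Proof of Corollary~\ref{cor:hard}}
\label{app:hard}

\begin{lemma}[From an estimate of the positive part to a learner]
\label{lem:estimate}
Let $1/T\le b\le1\le\sigma$. Suppose that the learner can compute numbers $X_t$ with
\[
\big|\E[X_t\mid\Fs_t]-[v_t]_+\big|\le b,\qquad \E[X_t^2\mid\Fs_t]\le\sigma^2 .
\]
Then there are e-values with which \AUDIT\ has $\E\,\ICV(v)\le3bT+11\sigma\sqrt{(K+1)T}$.
\end{lemma}

\begin{proof}
For $\lambda>0$, let $y_t=\lambda(X_t-2b)$ and $\bar y_t=\clip(y_t,-1,1)$, and put
$E_t=\exp(\bar y_t-18\lambda^2\sigma^2)\le9$. We have
\[
\E[y_t^2\mid\Fs_t]\le9\lambda^2\sigma^2,\qquad |\bar y_t-y_t|\le y_t^2,\qquad
e^{\bar y_t}\le1+\bar y_t+\bar y_t^2\le1+y_t+2y_t^2 .
\]
If $v_t\le1/T$ then $\E[y_t\mid\Fs_t]\le0$, so \eqref{eq:evalue} holds. Since $\sum_t\bar y_t\le T$
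always, \eqref{eq:evidence} gives $\E\sum_t\bar y_t\le K+1+18\lambda^2\sigma^2T$. On the other hand,
$\E[\bar y_t\mid\Fs_t]\ge\lambda([v_t]_+-3b)-9\lambda^2\sigma^2$. Hence
$\E\,\ICV(v)\le3bT+(K+1)/\lambda+27\lambda\sigma^2T$, and we optimize $\lambda$.
\end{proof}

\paragraph{Part (a).}
For uniform noise, ring at the first reading above $\frac12$. This alarm never rings on a
feasible stream. Given $\Fs_t$, the reading exceeds $\frac12$ with probability $[\zeta_t]_+$, so the
cost is $\sum_t\Prob(\tau=t)\le1$. Without noise, ring at the first positive reading. In both
cases $\Det\le1$, and Theorem~\ref{thm:equiv} applies.

\paragraph{Part (b).}
We may assume $K\le T$. Let $f$ be the convolution of $\clip(\cdot,0,2)$ with a fixed smooth
mollifier rescaled to $[-b,b]$. Then $|f(y)-[y]_+|\le b$ for $y\le1$. Put
$\phi=(1-\partial^2)^jf$ and $X_t=\phi(\tilde v_t)$. The noise density is a fundamental solution of
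$(1-\partial^2)^j$, so $\E[X_t\mid\Fs_t]=f(v_t)$. We have $|\phi|\le C_jb^{1-2j}$ within distance $b$
of $\{0,2\}$, and $|\phi|\le2$ elsewhere. The noise density is at most $1$, so we may take
$\sigma^2=C_jb^{3-4j}$. Apply Lemma~\ref{lem:estimate} with $b=(K/T)^{1/(4j-1)}$.

\paragraph{Part (c).}
Let $P$ be the noise law. We claim that the functions $y\mapsto\int\phi(y+\varepsilon)P(d\varepsilon)$,
with $\phi\in C_0(\R)$, are dense in $C_0((-\infty,1])$. If not, the Hahn--Banach theorem gives a
nonzero finite signed measure $\mu$ on $(-\infty,1]$ with $\mu*P=0$. The characteristic function
of $P$ is nonzero near the origin, so $\hat\mu(\omega)=\int e^{i\omega y}\mu(dy)$ vanishes on a real
interval. But $\hat\mu$ is continuous on the closed lower half-plane and analytic in its
interior. By Schwarz reflection it vanishes identically, a contradiction.

The function $[y]_+$ belongs to $C_0((-\infty,1])$. So for each fixed $b>0$,
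Lemma~\ref{lem:estimate} applies for large $T$ with a value of $\sigma$ that depends only on $b$
and $P$. Let $b$ tend to zero slowly enough with $T$.

\paragraph{Part (d).}
We use a randomized multilevel estimator \citep{giles2008,rhee2015}. Let
$n=\lceil\log_2T\rceil$. For $i=0,\dots,n$, take $N_t=2^i$ with probability $2^{-i}/(n+1)$, and
otherwise take $N_t=0$, using a fresh coin. Then $\E N_t=1$. Let $G_i$ be the mean of the first
$2^i$ readings, clipped to $[0,1]$, and let $G_{-1}=0$. Put $X_t=(n+1)2^i(G_i-G_{i-1})$ if
$N_t=2^i$, and $X_t=0$ if $N_t=0$.

Since $v_t\le1$ and clipping is $1$-Lipschitz, $\E[(G_i-[v_t]_+)^2\mid\Fs_t]\le2^{-i}$. The
conditional mean of $X_t$ telescopes to that of $G_n$, so we may take $b=T^{-1/2}$. Also
$\E[(G_i-G_{i-1})^2\mid\Fs_t]\le6\cdot2^{-i}$, so we may take $\sigma^2=6(n+1)^2$.
Lemma~\ref{lem:estimate} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:rad}}
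\label{app:rad}

\subsection{Estimating a measure from heavy-tailed readings}

We use two theorems on a finite set $\mathcal H\subseteq\R^T$ with $\mathsf r=\E\max_{h}\ip hS$. By
\citet[Thm.~1.1]{bednorz2014}, each $h\in\mathcal H$ can be written as $h'+h''$, where
$\|h'\|_1\le C\mathsf r$ and the set of all the $h''$ has Gaussian width at most $C\mathsf r$. By the
majorizing measure theorem \citep[Thm.~2.4.1]{talagrand2014}, there are then nested partitions
$\mathcal P_0,\mathcal P_1,\dots$ of $\mathcal H$ with
\begin{equation}
\label{eq:chain}
|\mathcal P_k|\le2^{2^k},\qquad \sum_{k\ge0}2^{k/2}d_k(h)\le C\mathsf r\quad\text{for all }h\in\mathcal H .
\end{equation}
Here $d_k(h)$ is the Euclidean diameter of the set of vectors $g''$ with $g$ in the cell of
$\mathcal P_k$ that contains $h$. We estimate each link of the resulting chain by the method of
\citet{catoni2012}. Robust estimates are combined with chaining in the same spirit by
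\citet{bartl2025}.

\begin{lemma}[Uniform estimation]
\label{lem:chain}
For a homogeneous measure $V$, let $\Delta=C(1+\Rad(V)+\varrho(V)\sqrt{\log T})$. There is a
function $\widehat V:\Z^T\to\R$ with the following property. For any filtration, if $Z_t$ is an
$\Fs_{t+1}$-measurable integer with $\E[Z_t^2\mid\Fs_t]\le36$, and $z_t=\E[Z_t\mid\Fs_t]$, then
$\Prob(|\widehat V(Z)-V(z)|>\Delta)\le T^{-2}$.
\end{lemma}

\begin{proof}
Note that $|z_t|\le6$. Replacing $\mathcal H$ by a finite subset that is $1$-dense in $\ell_1$ changes
$V(z)$ by at most $6$, so assume that $\mathcal H$ is finite. Fix a representative in each cell of
each partition, and let $h_k$ represent the cell of $\mathcal P_k$ containing $h$. Let $k_0\ge0$ be
the least integer with $2^{k_0}\ge\log T$. By \eqref{eq:chain}, $h_k''=h''$ for large $k$, so
\begin{equation}
\label{eq:links}
h=(h'-h'_{k_0})+h_{k_0}+\sum_{k>k_0}(h''_k-h''_{k-1}).
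\end{equation}
Call $h_{k_0}$ a link of level $k_0$, and $h_k''-h''_{k-1}$ a link of level $k$. There are at most
$2^{2^k}$ links of level $k$. Their norms are at most $\varrho(V)$ at level $k_0$, and at most
$d_{k-1}(h)$ at higher levels.

The function $\psi(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2)$ satisfies
$e^{\pm\psi(y)}\le1\pm y+y^2/2$. For a vector $a$ and $\lambda>0$, iterated conditioning gives
\[
\E\exp\Big(\pm\sum_t\big(\psi(\lambda a_tZ_t)-\lambda a_tz_t\big)\Big)\le e^{18\lambda^2\|a\|^2}.
\]
For a nonzero link $a$ of level $k$, let $s=5\cdot2^k$ and $\lambda=\sqrt{s/18}/\|a\|$. By Markov's
inequality, $\lambda^{-1}\sum_t\psi(\lambda a_tZ_t)$ is within $6\sqrt{2s}\,\|a\|$ of $\ip az$, except
with probability $2e^{-s}$. The total failure probability is at most
$\sum_{k\ge k_0}2\cdot2^{2^k}e^{-5\cdot2^k}\le T^{-2}$.

Estimate $\ip hz$ by adding the estimates of the links in \eqref{eq:links}. The omitted first term
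contributes at most $C\Rad(V)$, by the $\ell_1$ bound. By \eqref{eq:chain}, the errors of the links
total at most $C(\varrho(V)\sqrt{\log T}+\Rad(V))$. Let $\widehat V$ be the maximum of these estimates
over $h$.
\end{proof}

\subsection{The learner and its guarantee}

\paragraph{Weights from the test.}
Let $\mathcal Q$ be the set of laws on $\Z$ with mean at most $0$ and second moment at most $36$.
Define $f_T=\Ind\{\widehat V>\Delta\}$ on $\Z^T$, and obtain $f_{t-1}$ from $f_t$ by integrating out the
last argument and taking the supremum over $\mathcal Q$. Any sequence whose conditional laws lie in
$\mathcal Q$ has $V(z)=0$, so Lemma~\ref{lem:chain} gives $f_0\le T^{-2}$.

The point mass at $-1$ satisfies both moment constraints strictly. By Lagrange duality, for each
history $Z_1,\dots,Z_{t-1}$ there are $\kappa_t,\kappa_t'\ge0$ with
\begin{equation}
\label{eq:dual}
f_t(Z_1,\dots,Z_{t-1},y)\le f_{t-1}(Z_1,\dots,Z_{t-1})+\kappa_ty+\kappa_t'(y^2-36)
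\qquad\text{for all }y\in\Z .
\end{equation}
Taking $y=-1$ shows that $\kappa_t,\kappa'_t\le1$. The learner sets
\[
w_t=T^2\kappa_t,\qquad H_t=1+\sum_{s\le t}w_s^2,\qquad
r_t=\frac{4w_t}{\sqrt{H_t}+\sqrt{H_{t-1}}},\qquad \eta_t=\frac1{2\sqrt{t+H_t}} .
\]
It moves to $x_{t+1}=\Pi_\Kset(x_t-\eta_t\tilde g_t)$, where $\tilde g_t=\tilde p_t+w_t\tilde q_t$. It obtains
$Z_t$ by unbiased random rounding of $\tilde v_t-r_t$ to an adjacent integer. Since
$0\le r_t\le4$ and $|v_t|\le1$, we have $\E[Z_t\mid\Fs_t]=v_t-r_t$ and
$\E[Z_t^2\mid\Fs_t]\le25+1+\frac14\le36$.

\paragraph{The gradient step.}
We repeat the argument of \citet[App.~C]{aggarwal2026}, which uses an auxiliary sequence due to
\citet{nemirovski2009}. Let $\xi_t=\tilde g_t-p_t-w_tq_t$, $y_1=x_1$, and
$y_{t+1}=\Pi_\Kset(y_t+\eta_t\xi_t)$. Convexity and $\gamma_t(U)\le0$ give
\[
\Reg_T(U)+\sum_tw_tv_t\le\sum_t\ip{\tilde g_t}{x_t-U}+\sum_t\ip{\xi_t}{U-y_t}+\sum_t\ip{\xi_t}{y_t-x_t}.
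\]
The last sum has mean zero. By the projection inequality for nonincreasing step sizes, the first
sum is at most $1/(2\eta_T)+\frac12\sum_t\eta_t\|\tilde g_t\|^2$. The same bound holds for the second
sum with $\xi_t$ in place of $\tilde g_t$. Both vectors have conditional second moment at most
$2(1+w_t^2)$, and $\sum_t(1+w_t^2)/\sqrt{t+H_t}\le2\sqrt{T+H_T}$. So the right side has
expectation at most $4\E\sqrt{T+H_T}$. Since $\sum_tw_tr_t=4\sqrt{H_T}-4$,
\begin{equation}
\label{eq:primal}
\E\Reg_T(U)+\E\sum_tw_t(v_t-r_t)\le4\sqrt T+4 .
\end{equation}

\paragraph{Completing the proof.}
Put $y=Z_t$ in \eqref{eq:dual}, multiply by $T^2$, take expectations, and sum over $t$. With
\eqref{eq:primal}, this gives
\[
\E\Reg_T(U)+T^2\,\Prob(\widehat V(Z)>\Delta)\le4\sqrt T+5 .
\]
The regret bound follows. Since $\Reg_T(U)\ge-T$, we also get $\Prob(\widehat V(Z)>\Delta)\le10/T$.
Lemma~\ref{lem:chain}, now applied to the actual run, shows that $V(v-r)\le2\Delta$ except with
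probability $11/T$. Moreover,
\[
\|r\|_2^2\le16\sum_t\frac{H_t-H_{t-1}}{H_t}\le16\log H_T\le16\log(1+T^5).
\]
Using $V(v)\le V(v-r)+\varrho(V)\|r\|_2$ and $V(v)\le T$, we conclude that
\[
\E V(v)\le2\Delta+4\varrho(V)\sqrt{\log(1+T^5)}+11 .
\]
Proposition~\ref{prop:rad} supplies the matching lower bound. \qed

\begin{lemma}[Unions of windows]
\label{lem:windows}
For $1\le k\le T$, we have $c\sqrt{kT}\le\Rad(V_k)\le5\sqrt{kT}$.
\end{lemma}

\begin{proof}
For the lower bound, take $k$ disjoint blocks of length $\lfloor T/k\rfloor$, keep those with a positive
sum, and apply Khintchine's inequality. For the upper bound, let $n=\lceil\sqrt{T/k}\rceil$. Starting
from time $0$, mark each time at which the partial sums of $S$ have moved by $n$ since the previous
mark. Orthogonality of the increments between marks shows that the expected number of marks is at
most $T/n^2$. A window that contains $i$ marks has sum at most $n(i+2)$. Hence
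$\Rad(V_k)\le T/n+2kn\le5\sqrt{kT}$.
\end{proof}

\end{document}
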